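# The Price of Observable Sequential Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly an agent in a partially observable history process (POHP) can become observably sequentially rational using only their own experience. To learn in a sub-POHP the agent must visit it, and each visit can create regret at all of its predecessors. For every finite perfect-recall tree, we determine exactly which assignments of regret exponents to information states are achievable. The answer is the same for all deviation sets between the external and the behavioral deviations, but it depends on how much randomness the agent can hide from the daimon. At depth $H\ge2$, the best regret that can hold at every state is $\tilde\Theta(T^{H/(H+1)})$ without a secret and $\tilde\Theta(T^{2/3})$ with a sufficiently large one. We also determine the exponents for secrets of every intermediate size. As a consequence, two agents that no daimon can tell apart can become sequentially rational at polynomially different rates.

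## 1 Introduction

Observable sequential hindsight rationality asks an agent to have no regret from any information state, including those that their own strategy avoids (Morrill et al. 2021a). Morrill, Greenwald, and Bowling (2021) express it as no-regret learning in every sub-POHP and achieve it by generalizing extensive-form regret minimization (EFR; Morrill et al. 2021b). They note that an agent who is not told the returns of alternative behavior can estimate them with importance corrections. We ask what this estimation costs.

Two features of the POHP shape the question. First, exploration is charged in every sub-POHP where it occurs. Second, the agent's information state is a function of the history, which the daimon sees. The agent therefore has no secrets unless we supply one.

Suppose that we want regret $T^{1-\alpha_s}$ at each state $s$ after $T$ rounds, and we supply $T^\beta$ secret bits. Theorem 3 shows that this is possible, up to $T^{o(1)}$ factors, if and only if every $s$ satisfies

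$$
2\alpha_s+\sum_{\bar s\prec s}\alpha_{\bar s}\le1
\qquad\text{or}\qquad
\Big(2\alpha_s+\max_{\bar s\prec s}\alpha_{\bar s}\le1\ \text{ and }\ 2\alpha_s\le\beta\Big).
\tag{1}
$$

Empty sums and maxima are zero. Two special cases in a tree of depth $H\ge2$ show the size of the effect.

| Optimal regret | No secret | Unlimited secret |
|---|---|---|
| At the worst state | $T^{H/(H+1)}$ | $T^{2/3}$ |
| At depth $d\ge2$, when shallower states have priority | $T^{1-2^{-d}}$ | $T^{3/4}$ |

Earlier regret bounds under trajectory feedback concern the start of the game. There, $\tilde O(\sqrt T)$ is achievable for external deviations (Kozuno et al. 2021; Fiegel et al. 2023; Zhang 2026) and trigger deviations (Bai et al. 2022). By (1), any algorithm with such a guarantee has worst-case regret at least $T^{3/4-o(1)}$ one decision later. Song, Mei, and Bai (2022) handle behavioral deviations, but they collect data with separate sampling policies whose regret is not counted.

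Lanctot et al. (2009) suggest exploring independently at each decision. Farina and Sandholm (2021) observe that this makes reach probabilities decay exponentially with depth, and they avoid the decay by exploring along whole trajectories. We show that a sequentially rational agent without a secret cannot avoid it. The closest precedent we know is static: Zhang and Sandholm (2024, Example 3.4) exhibit an approximate behavioral correlated equilibrium whose outcome no behavioral strategy can reproduce at the same accuracy.

Our lower bound combines the costly-information argument of partial monitoring (Cesa-Bianchi, Lugosi, and Stoltz 2006) with entropy accounting from repeated games (Neyman and Okada 2000; Gossner and Vieille 2002). Our algorithm builds on EFR and time selection (Blum and Mansour 2007). It also uses negative regret at one learner to pay for an under-sampled learner below it, an idea from corralling (Agarwal et al. 2017) and dilated bonuses (Luo, Wei, and Lee 2021). The new difficulty is that each learner must serve all of its predecessors at once, at a different rate for each.

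## 2 Learning from Experience in a Repeated POHP

### 2.1 The Environment

We consider a finite POHP and a perfect-recall agent. The active information states $\mathcal S$ form a forest under the predecessor relation $\prec$. State $s$ has information set $I(s)$, actions $\mathcal A(s)$, and children $\mathcal S(s,a)$ after action $a$. We call this structure the *tree*. We skip forced moves, so $|\mathcal A(s)|\ge2$. The depth $H$ is the largest number of states on a path. The return $G_h$ collected after any active history $h$ lies in $[0,1]$.

Every tree has a *free POHP*. The daimon begins by selecting a root. After the agent takes $a$ at $s$, the daimon either selects a state in $\mathcal S(s,a)$ with no reward, or ends the round with reward 0 or 1. Our upper bounds hold in every POHP with a given tree, and our lower bounds hold in the free one.

The tree is fixed as $T$ grows. The notation $\tilde O$ hides constants and powers of $\log T$ that depend only on the tree.

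### 2.2 An Agent with a Secret

The agent knows the tree and $T$. Before the first round, they receive a discrete random *seed* $K$ with entropy $B$ nats. An agent with $B=0$ is *seedless*.

On round $t$, the agent chooses a behavioral strategy $\pi^t$ as a function of $K$ and their earlier actions and observations. The daimon chooses $\sigma^t$ as a function of the earlier histories, without seeing $K$. Actions are sampled from these strategies with fresh randomness, and the agent sees only their own trajectory. A seedless agent thus still acts randomly, but the daimon can compute their action probabilities.

### 2.3 Full Regret

Write
$$v_s(\pi;\sigma)=\sum_{h\in I(s)}\mathbb P_\sigma[h]\,\mathbb E[G_h(\pi;\sigma)]$$
for the counterfactual value of $s$, where $\mathbb P_\sigma[h]$ is the daimon's part of the reach probability. A behavioral strategy generates a pure strategy $x\sim\pi$ by sampling independently at each state. A deviation $\phi$ maps pure strategies to pure strategies. Its *full regret* from $s$ is

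$$
\rho_s(\phi,\pi;\sigma)=\mathbb E_{x\sim\pi}\Big[\mathbb 1\{\phi(x)\text{ plays to }s\}\big(v_s(\phi(x);\sigma)-v_s(x;\sigma)\big)\Big].
$$

Under perfect recall, this is the benefit of $\phi$ in Definition 1 of Morrill, Greenwald, and Bowling (2021), and it is the full regret of Morrill et al. (2021b).

A deviation is *behavioral* if $[\phi x](s)$ depends only on the actions $x(\bar s)$ for $\bar s\preceq s$. Fix a set $\Phi$ of behavioral deviations. We assume that for each $s$ and $a\in\mathcal A(s)$, some member of $\Phi$ always plays to $s$ and takes $a$ there. The external deviations qualify, as do the counterfactual deviations and the set of all behavioral deviations. Let

$$
R_s=\max\Big\{0,\ \max_{\phi\in\Phi}\sum_{t=1}^T\rho_s(\phi,\pi^t;\sigma^t)\Big\}.
$$

**Definition 1.** A pair $(\alpha,\beta)\in[0,1]^{\mathcal S}\times[0,\infty)$ is *achievable* if, for each $T$, there is an agent with $B\le T^{\beta+o(1)}$ that guarantees $\mathbb E R_s\le T^{1-\alpha_s+o(1)}$ at every state, uniformly over all POHPs with the given tree and all daimons.

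## 3 The Cost of Reaching a Sub-POHP

Suppose that reaching a state takes $m$ consecutive mistakes, each of which must be rare. A seed can make these mistakes occur together. The next lemma shows that doing so reveals part of the seed.

**Lemma 1.** *Let $K$ have law $\mu$. Given $K$, an agent passes through $m$ states in order, continuing at the $i$th with probability $y_i(K)$ and stopping otherwise. Let $\bar y_i=\mathbb E_\mu y_i$, and let $\Lambda$ be the mutual information between $K$ and the trajectory. The probability of continuing $m$ times is at most $2^m\big(\prod_i\bar y_i+\Lambda\big)$.*

*Proof.* Let $P_i$ be the probability of continuing at the first $i$ states, with $P_0=1$. We may assume $P_m>0$. Let $\mu_i$ be the law of $K$ conditioned on continuing at the first $i$ states. Data processing, applied to the indicator of this event, gives $P_i\,\mathrm{KL}(\mu_i\|\mu)\le\Lambda$.

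By the Donsker–Varadhan inequality and $e^y\le1+2y$ on $[0,1]$,

$$
P_{i+1}=P_i\,\mathbb E_{\mu_i}y_{i+1}
\le P_i\big(\mathrm{KL}(\mu_i\|\mu)+\ln\mathbb E_\mu e^{y_{i+1}}\big)
\le\Lambda+2\bar y_{i+1}P_i .
$$

Induction gives $P_m\le2^m\prod_i\bar y_i+(2^m-1)\Lambda$. ∎

The daimon can exploit this by making a decision matter only on rounds when the agent is unlikely to reach it.

**Theorem 1.** *Suppose that an agent with seed entropy $B$ guarantees $\mathbb E R_{\bar s}\le\epsilon_{\bar s}T$, with $\epsilon_{\bar s}>0$, at every state $\bar s$ of a free POHP against every daimon. If $s$ has predecessors $s_1\prec\dots\prec s_m$, then*

$$
\frac1{(96\epsilon_s)^2}\le1+\min\Big\{4mT\min_i\epsilon_{s_i},\ \ (16m^2)^m\,T\prod_i\epsilon_{s_i}+2^mB\Big\}.
$$

*When $m=0$, the minimum is read as $T$.*

*Proof.* **A baseline daimon.** This daimon follows the path to $s$ for as long as the agent does. If the agent leaves the path at $s_i$, the round ends with a Bernoulli reward of mean $1-(i-1)/(4m)$. Any action at $s$ ends the round with a Bernoulli reward of mean $1/2$. Let $\mathbb P_0$ be the resulting law of the seed and the transcript of all rounds.

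Let $y_i^t$ be the probability under $\pi^t$ of continuing at $s_i$. Leaving is better than continuing by at least $1/(4m)$, whatever the agent does later. Hence

$$
\mathbb E_0\sum_t y_i^t\le4m\,\epsilon_{s_i}T. \tag{2}
$$

**Two alternative daimons.** Consider any rule that *marks* rounds based on the preceding transcript. Suppose that under $\mathbb P_0$ the expected number of marked rounds is at least $T/2$, and the expected number of marked rounds that visit $s$ is at most $n$. We claim that

$$
\epsilon_s\ge\frac1{96\sqrt{1+n}}. \tag{3}
$$

Set $\Delta=1/(12\sqrt{1+n})$ and label two actions at $s$ as 1 and 2. Daimon $j\in\{1,2\}$ follows the baseline, except that action $j$ has mean reward $1/2+\Delta$ on marked rounds. Let $\mathbb P_j$ be the resulting law. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le-\tfrac n2\ln(1-4\Delta^2)\le4n\Delta^2.$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{2n}\,\Delta\le1/8$.

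Let $V_j=\sum_{t\text{ marked}}(1-\pi^t(j\mid s))\in[0,T]$. The sum $V_1+V_2$ is at least the number of marked rounds, so $\mathbb E_0V_j\ge T/4$ for some $j$. For this $j$ we have $\mathbb E_jV_j\ge T/8$. Since $R_s\ge\Delta V_j$ against daimon $j$, (3) follows.

**Two marking rules.** First, mark every round. We may take $n=T$ if $m=0$. Otherwise, (2) lets us take $n=4mT\min_i\epsilon_{s_i}$.

Second, let $\bar y_i^t$ be the expectation of $y_i^t$ under $\mathbb P_0$ given the transcript before round $t$. Mark $t$ if $\bar y_i^t\le8m^2\epsilon_{s_i}$ for every $i$. By (2) and Markov's inequality, each $i$ disqualifies at most $T/(2m)$ rounds in expectation. At least $T/2$ rounds are therefore marked in expectation.

Apply Lemma 1 on each marked round, with $\mu$ the posterior of $K$ given the preceding transcript. By the chain rule, the expected information terms sum to at most the mutual information between $K$ and the whole transcript, which is at most $B$. We may thus take $n=2^m\big((8m^2)^mT\prod_i\epsilon_{s_i}+B\big)$. Substituting each choice of $n$ into (3) proves the theorem. ∎

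## 4 Learning in Every Sub-POHP

The usual analysis bounds full regret by adding the immediate regret bounds of all successors. That cannot match Theorem 1, which allows regret $\sqrt T$ at a root whose children have regret $T^{3/4}$. We instead give each local learner a negative regret term that grows when it neglects an action. This term cancels the regret that the neglect causes further down.

### 4.1 A Local Learner

A *local problem* has $A\ge2$ actions, a finite set of labels $b$, and parameters $n\ge1$, $g>0$, and $W\ge1$. It lasts for at most $n$ rounds. These may be interleaved with other rounds, provided that the past determines whether a round belongs to the problem.

On each round, the learner is given weights $\omega_t(b)\in[0,1]$ and a number $p_t\in(0,1]$ with $1/p_t\le ng^2$. It chooses a distribution $\pi_t$ over actions. It then receives an estimate with $0\le\hat\ell_t(a)\le1/(p_t\pi_t(a))$, whose mean given the past is some $\ell_t\in[0,1]^A$. For each triple $j=(b,c,a)$ of a label and two actions, define

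$$
d_t^j=\omega_t(b)\pi_t(c)\big(\ell_t(c)-\ell_t(a)\big),
\qquad
u_t^j=\frac{\omega_t(b)\pi_t(c)}{\pi_t(a)}.
$$

**Lemma 2.** *There is a deterministic learner with $\pi_t(a)\ge\min\{g,1\}/(2A)$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta$, every $j$ satisfies*

$$
\sum_t d_t^j\le C\ln(2/\delta)\,Wng-Wg\sum_tu_t^j .
$$

*The constant $C$ depends only on the numbers of actions and labels.*

*Proof.* If $g\ge1$, play uniformly. Then $d_t^j+Wgu_t^j\le2Wg$, which suffices. Assume from now on that $g<1$, so $ng\ge ng^2\ge1$.

Let $\hat d_t^j$ be $d_t^j$ with $\hat\ell_t$ in place of $\ell_t$. Define a distribution $Q_t$ over the $J$ triples by

$$
f_t^j=\hat d_t^j+2Wgu_t^j,\qquad
\lambda=\frac1{6AWng},\qquad
Q_t^j\propto\exp\Big(\lambda\sum_{\tau<t}f_\tau^j\Big).
$$

We drop the index $t$ within a round. Play the stationary distribution for the positive transition rates $k(c,a)=g+\sum_bQ^{(b,c,a)}\omega(b)$, so that

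$$
\sum_c\pi(c)k(c,a)=\pi(a)\sum_ck(a,c)\quad\text{for every }a. \tag{4}
$$

The right side is at most $(Ag+1)\pi(a)\le2A\pi(a)$. The left side equals $g+\sum_{b,c}Q^{(b,c,a)}\omega(b)\pi(c)$. This gives the first two inequalities in

$$
\pi(a)\ge\frac g{2A},\qquad
\sum_jQ^ju^j\le2A^2,\qquad
\sum_jQ^jd^j\le Ag. \tag{5}
$$

The third holds because (4) implies $\sum_{c,a}\pi(c)k(c,a)(\ell(c)-\ell(a))=0$.

With expectations conditioned on the past, the assumptions on $\hat\ell$ now give

$$
gu^j\le2A,\qquad|\hat d^j|\le2Ang,\qquad\mathbb E(\hat d^j)^2\le ng^2(1+u^j).
$$

Consequently $\lambda|f^j|\le1$, and

$$
\lambda\,\mathbb E(f^j)^2\le\lambda\big(2ng^2(1+u^j)+16AW^2gu^j\big)\le g+4Wgu^j .
$$

Using (5) and $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E\sum_jQ^je^{\lambda f^j}
\le1+\lambda\sum_jQ^j\big(d^j+g+6Wgu^j\big)
\le1+13\lambda A^2Wg\le e^{3A/n}.
$$

The final value of $\sum_j\exp(\lambda\sum_tf_t^j)$ therefore has expectation at most $Je^{3A}$. By Markov's inequality, with probability at least $1-\delta/2$, every $j$ satisfies

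$$
\sum_t\big(\hat d_t^j+2Wgu_t^j\big)\le\frac{3A+\ln(2J/\delta)}\lambda. \tag{6}
$$

Also $\lambda|d^j-\hat d^j|\le1$, so
$$\exp\Big(\lambda\sum_t(d_t^j-\hat d_t^j)-\lambda^2ng^2\sum_t(1+u_t^j)\Big)$$
is a supermartingale. Since $\lambda ng^2\le g$, with probability at least $1-\delta/2$ every $j$ satisfies

$$
\sum_t\big(d_t^j-\hat d_t^j\big)\le ng+g\sum_tu_t^j+\frac{\ln(2J/\delta)}\lambda. \tag{7}
$$

Adding (6) and (7) and using $W\ge1$ proves the claim. ∎

### 4.2 Assembling the Agent

The agent has regret budgets $\epsilon_s\in[1/T,1]$ and secret exploration rates $q_s\ge0$ with $\sum_sq_s\le1/2$. Set $q_\bot=1-\sum_sq_s$. On each round, they compute a *base strategy* $\hat\pi^t$ from the roots downward.

**Secret exploration.** The seed consists of $T$ independent draws $Z_t\sim q$ from $\mathcal S\cup\{\bot\}$. For a state $z$, let $o_z$ be the deviation that takes the action toward $z$ at each $\bar s\prec z$ and changes nothing else. Let $o_\bot$ be the identity. The agent plays $\pi^t=o_{Z_t}(\hat\pi^t)$.

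**Sampling rates and trembles.** Let $\lfloor y\rfloor_2$ denote $y$ rounded down to a power of two. At a root, set $p_t(s)=q_\bot+q_s$ and $\theta_t(s)=\epsilon_s$. For $s'\in\mathcal S(s,a)$, set

$$
p_t(s')=p_t(s)\hat\pi^t(a\mid s)+q_{s'},
\qquad
\theta_t(s')=\min\Big\{\epsilon_{s'},\frac{\theta_t(s)}{\lfloor\hat\pi^t(a\mid s)\rfloor_2}\Big\}. \tag{8}
$$

The quantity $\theta_t(s)$ is a rate of trembling that $s$ and all its predecessors can afford.

**Estimates.** Call round $t$ *eligible* for $s$ if $Z_t=\bot$ or $Z_t\preceq s$. Then $p_t(s)$ is the probability that the round is eligible and the agent plays to $s$. On eligible rounds, the agent follows $\hat\pi^t$ from $s$ onward. With $G$ the return observed after $s$, let

$$
\hat\ell_t(s,a)=\frac{\mathbb 1\{t\text{ is eligible for }s,\text{ and }a\text{ is taken at }s\}\,(1-G)}{p_t(s)\,\hat\pi^t(a\mid s)}.
$$

Here and below, "the past" includes $Z_1,\dots,Z_{t-1}$ but not $Z_t$. Given the past, this estimate has mean

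$$\ell_t(s,a)=\sum_{h\in I(s)}\mathbb P_{\sigma^t}[h]-v_s(\hat\pi^t_{s\to a};\sigma^t)\in[0,1],$$

where $\hat\pi^t_{s\to a}$ takes $a$ at $s$ and otherwise follows $\hat\pi^t$.

**Epochs.** A *label* at $s$ is a string $b$ that lists one action $b_{\bar s}\in\mathcal A(\bar s)$ for each $\bar s\prec s$. Its weight is $w_t(b)=\prod_{\bar s\prec s}\hat\pi^t(b_{\bar s}\mid\bar s)$. The weights at $s$ sum to one.

The *type* of round $t$ at $s$ is the list of rounded probabilities $\lfloor\hat\pi^t(c\mid\bar s)\rfloor_2$ for all $\bar s\prec s$ and $c\in\mathcal A(\bar s)$. The type determines $\theta_t(s)$. Let $\underline p$ be $p_t(s)$ computed with rounded probabilities, and let $\overline w(b)$ be $2^H$ times $w_t(b)$ computed with rounded probabilities. These depend only on the type, and

$$
\underline p\le p_t(s)\le2^H\underline p,
\qquad
w_t(b)\le\overline w(b)\le2^Hw_t(b). \tag{9}
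$$

For $k\ge0$, the $k$th *epoch* of a type consists of its occurrences numbered $2^k$ through $2^{k+1}-1$. Each epoch has its own copy of the learner in Lemma 2, which supplies $\hat\pi^t(s)$. That copy uses

$$
n=2^k,\qquad g=\theta_t(s)+(n\underline p)^{-1/2},\qquad\omega_t(b)=\frac{w_t(b)}{\overline w(b)},\qquad W=W_s .
$$

The requirement $1/p_t(s)\le ng^2$ holds by (9).

**Constants.** Let $A_*=\max_s|\mathcal A(s)|$. By (8), $1/T\le\theta_t(s)\le\epsilon_s$, so all base probabilities are at least $1/(2A_*T)$. The number of possible epochs over all states is therefore at most some $N=\tilde O(1)$. Let $\delta=1/(NT)$ and $L=C\ln(2/\delta)$, with $C$ large enough for every state. From the leaves upward, define

$$
W_s=1+3\sum_{a\in\mathcal A(s)}\sum_{s'\in\mathcal S(s,a)}M_{s'},
\qquad
M_s=4^HA_*N(L+1)W_s .
$$

All of these are $\tilde O(1)$. With probability at least $1-1/T$, the bound in Lemma 2 holds in every epoch. Call this the *good event*.

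### 4.3 From Immediate to Full Regret

For a label $b$ at $s$, define recursively

$$
F_s(b)=\sum_c\max_a\Big\{\sum_tw_t(b)\hat\pi^t(c\mid s)\big(\ell_t(s,c)-\ell_t(s,a)\big)+\sum_{s'\in\mathcal S(s,a)}F_{s'}(bc)\Big\}. \tag{10}
$$

Taking $a=c$ shows inductively that $F_s(b)\ge0$. The first lemma below is EFR's regret decomposition in our notation. The second carries out the cancellation.

**Lemma 3.** *Every behavioral deviation $\phi$ satisfies $\sum_t\rho_s(\phi,\hat\pi^t;\sigma^t)\le\sum_bF_s(b)$.*

*Proof.* Let $\kappa_t(s,b)$ be the expectation of $v_s(\phi(x);\sigma^t)-v_s(x;\sigma^t)$ over $x\sim\hat\pi^t$, given that $x$ agrees with $b$ before $s$. If also $x(s)=c$, then $\phi$ takes an action $a=a(b,c)$ at $s$. The actions of $x$ after $s$ are independent of $(b,c)$. Splitting counterfactual values over children gives

$$
\kappa_t(s,b)=\sum_c\hat\pi^t(c\mid s)\Big(\ell_t(s,c)-\ell_t(s,a)+\sum_{s'\in\mathcal S(s,a)}\kappa_t(s',bc)\Big).
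$$

Induction from the leaves yields $\sum_tw_t(b)\kappa_t(s,b)\le F_s(b)$. Whether $\phi(x)$ plays to $s$ depends only on $b$. Sum over the labels for which it does, and use $F_s(b)\ge0$ for the others. ∎

**Lemma 4.** *On the good event, $F_s(b)\le M_s\Gamma_s(b)$ for every $s$ and $b$, where*

$$
\Gamma_s(b)=\sqrt{\sum_t\frac{w_t(b)^2}{p_t(s)}}+\sum_tw_t(b)\theta_t(s).
$$

*Proof.* We use induction from the leaves. Fix $s$ and $j=(b,c,a)$. Let $e$ range over the epochs that occur at $s$, with parameters $n_e$, $g_e$, and $\overline w_e=\overline w(b)$. Define

$$
D=\sum_e\overline w_en_eg_e,
\qquad
U=\sum_e\overline w_eg_e\sum_{t\in e}u_t^j .
$$

Epoch $e$ occurs only if at least $n_e$ rounds have its type. Applying (9) on those rounds gives

$$
\overline w_en_eg_e=\overline w_en_e\theta+\overline w_e\sqrt{n_e/\underline p}\le4^H\Gamma_s(b),
$$

where $\theta$ and $\underline p$ are the values for that type. Thus $D\le4^HN\Gamma_s(b)$.

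Now take $s'\in\mathcal S(s,a)$. For $t\in e$, (8) and $1/p_t(s)\le n_eg_e^2$ imply

$$
\frac{w_t(bc)^2}{p_t(s')}\le\overline w_e^{\,2}n_eg_e^2u_t^j,
\qquad
w_t(bc)\theta_t(s')\le2\overline w_eg_eu_t^j .
$$

By subadditivity of the square root and the AM–GM inequality,

$$
\Gamma_{s'}(bc)\le\sum_e\overline w_eg_e\sqrt{n_e\sum_{t\in e}u_t^j}+2U\le D+3U .
$$

By Lemma 2, the first sum inside the braces of (10) is at most $LW_sD-W_sU$. By the induction hypothesis and the definition of $W_s$, the second is at most $(W_s/3)(D+3U)$. The terms in $U$ cancel, leaving at most $(L+1)W_sD$ for every $c$ and $a$. Summing over $c$ and applying the bound on $D$ completes the induction. ∎

**Theorem 2.** *In every POHP with the given tree and against every daimon, this agent satisfies, at every $s$,*

$$
\mathbb ER_s\le\tilde O\Bigg(\epsilon_sT+\sqrt{\frac T{\max\{q_s,\prod_{\bar s\prec s}\epsilon_{\bar s}\}}}\Bigg)+T\sum_{z\succ s}q_z .
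$$

*Proof.* We first bound the sampling rates. Fix $t$, let $r(s)$ be the probability that $\hat\pi^t$ plays to $s$, and set $\Pi_s=\prod_{\bar s\prec s}(\epsilon_{\bar s}/(2A_*))$. We claim that $r(s)\ge\Pi_s$ and $r(s)\theta_t(s)\ge\epsilon_s\Pi_s$. Both hold at roots. For a child $s'$ of $s$, Lemma 2 and (8) give

$$
r(s')\ge\frac{r(s)\theta_t(s)}{2A_*}\ge\Pi_{s'},
\qquad
r(s')\theta_t(s')\ge\min\{r(s')\epsilon_{s'},\,r(s)\theta_t(s)\}\ge\epsilon_{s'}\Pi_{s'} .
$$

This proves the claim. Since $q_\bot\ge1/2$, it follows that $p_t(s)\ge\max\{q_s,\Pi_s/2\}$.

Let $\hat R_s\in[0,T]$ be the cumulative full regret of the base strategies from $s$, maximized over all behavioral deviations. Lemmas 3 and 4 bound $\hat R_s$ by the theorem's $\tilde O$ term on the good event. The complement of that event adds at most one in expectation.

It remains to account for the strategies actually played. If $z=\bot$ or $s\not\prec z$, then $o_z$ changes nothing at or after $s$. In that case

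$$\rho_s(\phi,o_z(\hat\pi^t);\sigma^t)=\rho_s(\phi\circ o_z,\hat\pi^t;\sigma^t),$$

and $\phi\circ o_z$ is behavioral. If $s\prec z$, the regret on each round is at most one. For every $\phi\in\Phi$, therefore,

$$
\sum_t\sum_zq_z\,\rho_s(\phi,o_z(\hat\pi^t);\sigma^t)\le\hat R_s+T\sum_{z\succ s}q_z .
$$

Because $Z_t$ is independent of the past, the actual cumulative regret for $\phi$ differs from the left side by a martingale with increments bounded by 2. The expected maximum of these finitely many martingales is $O(\sqrt T)$, which the $\tilde O$ term absorbs. ∎

## 5 The Achievable Rates

**Theorem 3.** *A pair $(\alpha,\beta)$ is achievable if and only if every state satisfies (1). When it is achievable, an agent with $B=O(T^\beta\log T)$ attains $\mathbb ER_s=\tilde O(T^{1-\alpha_s})$ at every state. If $\beta=0$, this agent is seedless.*

*Proof.* For necessity, put $\epsilon_s=T^{-\alpha_s+o(1)}$ in Theorem 1 and compare exponents. This gives

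$$
2\alpha_s\le\min\Big\{1-\max_{\bar s\prec s}\alpha_{\bar s},\ \max\Big\{1-\sum_{\bar s\prec s}\alpha_{\bar s},\ \beta\Big\}\Big\}.
$$

The additive 1 in Theorem 1 has no effect because the right side is nonnegative. The displayed condition is (1).

For sufficiency, use $\epsilon_s=T^{-\alpha_s}$ in Theorem 2. Set $q_s=T^{2\alpha_s-1}/(2|\mathcal S|)$ if $\alpha_s>0$ and the first alternative in (1) fails at $s$. Set $q_s=0$ otherwise. Every state with $q_s>0$ satisfies the second alternative, so $\sum_sq_s\le1/2$.

If $\alpha_s=0$, the required bound is trivial. Otherwise, the square root in Theorem 2 is $O(T^{1-\alpha_s})$, either by the first alternative or by the choice of $q_s$. Each $z\succ s$ with $q_z>0$ contributes $Tq_z\le T^{2\alpha_z}\le T^{1-\alpha_s}$.

Finally, the seed's entropy is $O(T\sum_sq_s\log T)=O(T^\beta\log T)$. If $\beta=0$, every $q_s$ is zero. ∎

**Corollary 1.** *For $H\ge2$, the largest exponent that all states can share is*

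$$
\alpha^*(\beta)=\max\Big\{\frac1{H+1},\ \min\Big\{\frac13,\frac\beta2\Big\}\Big\}.
$$

*If the exponents are instead maximized in order of depth, then $\alpha_s=2^{-d}$ at depth $d$ when $\beta=0$. When $\beta\ge1/2$, they are $1/2$ at the roots and $1/4$ everywhere else.*

*Proof.* With a common exponent $\alpha$, condition (1) at depth $d\ge2$ says that $(d+1)\alpha\le1$, or that $3\alpha\le1$ and $2\alpha\le\beta$. The deepest states impose the strongest constraint.

In order of depth, the roots receive $1/2$. For $\beta=0$, induction gives $2\alpha_s=1-\sum_{i<d}2^{-i}=2^{1-d}$ at depth $d$. For $\beta\ge1/2$, both alternatives require $\alpha_s\le1/4$ below the roots, and the second allows equality. ∎

Thus, for $H\ge3$, a secret of $T^{2/(H+1)}$ bits does nothing for the common exponent, while $\tilde O(T^{2/3})$ bits remove its dependence on depth.

Kuhn (1953) showed that under perfect recall, private randomization over strategies can be replaced by a behavioral strategy with the same outcomes. Accordingly, Farina and Sandholm (2021) obtain the same regret bound whether their exploration coin is tossed before the round or simulated along the path. For sequential rationality, these two ways of exploring are not interchangeable.

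**Corollary 2.** *In a free POHP of depth $H\ge3$, there are two agents that induce the same distribution over transcripts against every daimon, such that*

- *the first has $\max_s\mathbb ER_s=\tilde O(T^{2/3})$ against every daimon, and*
- *the second has $\max_s\mathbb ER_s=\Omega(T^{H/(H+1)})$ against some daimon.*

*Proof.* Take the first agent from Theorem 3 with $\alpha\equiv1/3$ and $\beta=2/3$. At each state, the second agent plays the posterior mean of the first agent's immediate strategy, given all actions and observations so far. They play arbitrarily after events of probability zero.

The daimon's action probabilities do not depend on $K$, so they cancel from the posterior. By perfect recall, the state encodes the agent's actions and observations in the current round. The second agent is therefore well defined and seedless.

The two agents have the same conditional action distribution after every history of play, so their transcript laws agree. Now apply Theorem 1 to the second agent at depth $H$, with a common bound $\epsilon$ and $B=0$. It gives $\epsilon^{-2}=O(1+T\epsilon^{H-1})$, so $\epsilon=\Omega(T^{-1/(H+1)})$. ∎

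## 6 Conclusion

An agent who learns from experience pays for rationality in one sub-POHP with regret in those that contain it. Without a secret, the exponents of these costs add along a path. With a large enough secret, only the largest one matters.

Corollary 2 shows that the benefit of a secret rests on crediting the agent for what they intended to do at states they did not reach. If an agent is judged only by their behavior conditional on arriving at each state, then they are judged as their seedless counterpart. The rate $T^{H/(H+1)}$ is then optimal regardless of how much randomness they have.

Our results determine exponents of $T$ for a fixed tree. The constants and the powers of $\log T$ grow quickly with depth, and the algorithm tracks exponentially many labels, as EFR does for behavioral deviations. We have not determined the best dependence on the size of the tree. The product bound in Theorem 1 also uses a daimon who reacts to earlier rounds, so it does not limit players who coordinate their learning.

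Theorem 1 applies unchanged to swap deviations. Our algorithm does not, because their weights can depend on play at successor states, whereas our epochs are chosen from the roots downward. Whether (1) remains sufficient for swap deviations is open.
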